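\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,hyperref}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}
\newcommand{\step}[1]{\medskip\noindent\underline{#1.}\ }
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathfrak m}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\Lens}{\operatorname{Lens}}
\DeclareMathOperator*{\avg}{avg}

\title{Denoising distances under a lower Ricci curvature bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of latent distances from a random geometric graph, or from noisy distances, on $n$ points of a $d$-dimensional space. On manifolds with controlled sectional curvature and injectivity radius, Huang, Jiradilok, and Mossel reached the error $n^{-2/(d+5)}$, which for $d>5$ is below the volumetric barrier $n^{-1/d}$. We show that a lower Ricci bound alone suffices, and that under this hypothesis the exponent is optimal to leading order in $d$.

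On every compact $\mathrm{RCD}(-K,d)$ space, possibly singular or collapsed, a polynomial-time algorithm recovers all macroscopic distances, up to dilation, with error $n^{-2/(d+5)}$ for an unknown bi-Lipschitz link. The error improves to $n^{-2/(d+3)}$ for an unknown $C^{1,1}$ link. Both rates hold up to logarithms. The algorithm needs no clusters as input, and works down to polylogarithmic degree, with the degree in place of $n$. Conversely, on smooth convex hypersurfaces no estimator beats $n^{-2/(d-1)}$ for macroscopic distances, and none beats the volumetric barrier for pairs at distance about $n^{-1/d}$.
\end{abstract}

\maketitle

\section{Introduction}

Sample $n$ points from an unknown space and join each pair with a probability that decreases with its distance. The denoising problem asks for the latent distances, given only the graph. In dimension $d$ the spacing of the sample is $n^{-1/d}$, and replacing each point by a small ball around it gives an error of at least this order. Huang, Jiradilok, and Mossel \cite{HJM26a} call this scale the \emph{volumetric barrier}. They passed it by averaging over thin rings orthogonal to a geodesic, where the Pythagorean theorem makes the bias quadratic.

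Their proof needs a smooth manifold, two-sided sectional curvature bounds, a lower bound on the injectivity radius, and a separate algorithm that supplies coarse clusters. At the other extreme, if one only knows that balls of radius $r$ have mass at least $cr^d$, the barrier cannot be passed \cite{HJM26b}. This leaves two questions. Which geometric property allows one to go beyond the barrier? And is the new exponent, roughly $2/d$, a feature of the ring method or of the problem?

We show that a lower bound on the Ricci curvature is enough, and that for this class of spaces the exponent belongs to the problem. The best possible error for a pair at distance $r$ is roughly
\[
\frac{(\text{volumetric scale})^2}{r}.
\]
Long distances can therefore be found much more accurately than short ones. Between neighboring sample points the volumetric barrier is a true obstruction, even in nonnegative sectional curvature.

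\subsection{Formal statements of the main results}

\paragraph{Setting.} The \emph{model parameters} are $d\ge2$, $K>0$, $L\ge1$ and $r_0,c_\mu,\ell\in(0,1]$. The distance between $a$ and $b$ is written $|ab|$.
\begin{enumerate}
\item $M$ is an $\mathrm{RCD}(-K,d)$ space with diameter in $[r_0,1]$. Its reference measure $\m$ is a probability measure of full support.
\item The latent points $X_v$, $v\in\mathbf V=[n]$, are independent with law $\mu$, where $c_\mu\m\le\mu\le c_\mu^{-1}\m$.
\item The link $p:[0,1]\to[-L,L]$ is non-increasing and $L$-Lipschitz, and $p(t)-p(t')\ge\ell(t'-t)$ for $0\le t\le t'\le r_0$.
\item For each unordered pair we observe $Z_{uv}=B_{uv}\widetilde Z_{uv}$. Given the latent points, all the $B_{uv}$ and $\widetilde Z_{uv}$ are independent, $B_{uv}$ is Bernoulli$(s)$, and $\widetilde Z_{uv}-p(|X_uX_v|)$ is centered and $L$-subgaussian. We assume $sn\ge\log^6n$.
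\end{enumerate}

A reader may take $M$ to be a closed $d$-manifold with $\mathrm{Ric}\ge-K$ and $\m$ its normalized volume. The class also contains the measured Gromov--Hausdorff limits of such manifolds, as well as convex bodies and their boundaries. We use only the three properties in Theorem~\ref{thm:geom}. The observation model includes the soft random geometric graph with edge probabilities $s\,p(|X_uX_v|)$, and additively noisy distances, for which $p(t)=-t$.

Define the working volumetric scale and two error profiles by
\[
\rho:=\Big(\frac{\log^5n}{sn}\Big)^{\frac1{d+2}},\qquad
\eps_1(t):=\rho\Big(\frac{\rho}{\max\{t,\rho\}}\Big)^{\frac{d-1}{d+5}},\qquad
\eps_2(t):=\rho\Big(\frac{\rho}{\max\{t,\rho\}}\Big)^{\frac{d+1}{d+3}}.
\]
In particular,
\[
\eps_1(1)=\Big(\frac{\log^5n}{sn}\Big)^{\frac2{d+5}},\qquad
\eps_2(1)=\Big(\frac{\log^5n}{sn}\Big)^{\frac2{d+3}}.
\]

\begin{theor}[Distance denoising]\label{thm:main}
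There is a polynomial-time algorithm that, given $Z$, $s$ and the model parameters, outputs a metric $\hat d$ on $\mathbf V$ with the following property. With probability $1-n^{-\omega(1)}$ there is $R\in[1/C,C]$ such that
\[
\big|\hat d(v,w)-R\,|X_vX_w|\big|\le C\,\eps_1(|X_vX_w|)\qquad\text{for all }v,w\in\mathbf V.
\]
If $p$ has an $L$-Lipschitz derivative on $[0,r_0]$, a second polynomial-time algorithm achieves this with $\eps_2$ in place of $\eps_1$. The constant $C$ depends only on the model parameters, and the exponent of the running time is absolute. If $p$ is known, one can take $R=1$.
\end{theor}

The dilation $R$ cannot be identified when $p$ is unknown. The next theorem shows that the shape of the error profile is forced.

\begin{theor}[Lower bound]\label{thm:lower}
Let $d\ge3$ be an integer. Consider the soft random geometric graph with an $L$-Lipschitz link $p:[0,1]\to[0,1]$, any $s\le1$, and uniform sampling. There is $c=c(d,L)>0$ such that, for all large $n$ and all $r\in[n^{-1/d},c]$, there are two smooth convex hypersurfaces $M_0,M_1\subset\mathbb R^{d+1}$, with intrinsic diameter in $[1/8,1]$ and volume at least $c$, for which the following holds. For every estimator $\hat d$, even one that knows $p$, $M_0$ and $M_1$, on one of the two hypersurfaces there is, with probability at least $c$, a pair $v,w$ with $|X_vX_w|\in[r/2,3r]$ and
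\[
\big|\hat d(v,w)-|X_vX_w|\big|\ge c\,n^{-1/d}\Big(\frac{n^{-1/d}}{r}\Big)^{\frac{d+1}{d-1}}.
\]
\end{theor}

\begin{rem}[Sharpness]
Take $s=1$ and a $C^{1,1}$ link. To estimate all macroscopic distances within $\epsilon$, about $\epsilon^{-(d-1)/2}$ points are necessary, and $\epsilon^{-(d+3)/2}$ suffice up to logarithms. The volumetric barrier corresponds to $\epsilon^{-d}$. Hence the minimax exponent is $2/d+O(d^{-2})$. We do not close the remaining factor $\epsilon^{-2}$. The curvature of the hypersurfaces in Theorem~\ref{thm:lower} is not bounded above uniformly in $n$, so that theorem does not determine the rate under two-sided curvature bounds.
\end{rem}

When geodesics can be extended, short distances are differences of long ones, and the error becomes uniform.

\begin{cor}[Uniform error]\label{cor:inj}
Suppose in addition that $M$ is a closed manifold with injectivity radius at least $r_0$. Then all the numbers $R|X_vX_w|$ can be estimated in polynomial time, with probability $1-n^{-\omega(1)}$, within $C\eps_1(1)$. For a $C^{1,1}$ link the error is at most $C\eps_2(1)$.
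\end{cor}

\begin{table}[ht]\small
\def\arraystretch{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
Reference&Geometry&Link&Polynomial time&Error\\\hline
\cite{HJM25}&$|\sec|\le\kappa$, $\mathrm{inj}\ge r_0$&known&$s\gg\log n/\sqrt n$&$(sn)^{-1/(d+2)}$\\\hline
\cite{FMR25}&geodesic, witness condition&unknown&$s\asymp1$&$n^{-1/(2d+2)}$\\\hline
\cite{HJM26a}&$|\sec|\le\kappa$, $\mathrm{inj}\ge r_0$&unknown&given clusters&$(sn)^{-2/(d+5)}$\\\hline
\cite{HJM26b}&geodesic, lower regular&known&no&$(sn)^{-1/(d+2)}$\\\hline
Theorem~\ref{thm:main}&$\mathrm{Ric}\ge-K$&unknown&$sn\ge\log^6n$&$(sn)^{-2/(d+5)}$\\\hline
Theorem~\ref{thm:main}&$\mathrm{Ric}\ge-K$&unknown, $C^{1,1}$&$sn\ge\log^6n$&$(sn)^{-2/(d+3)}$\\\hline
\end{tabular}
\smallskip
\caption{Errors for macroscopic distances, up to logarithms.}
\end{table}

\begin{rem}[Comparison of hypotheses]
Two of our hypotheses are not among those stated in \cite{HJM26a}. We bound the sampling density from above as well as from below, and, as in \cite{HJM25}, the upper Lipschitz bound on $p$ is global.
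\end{rem}

\subsubsection{Application to the Gromov--Wasserstein distance}
For two metric probability spaces, let $\mathrm{GW}_1$ be half the infimum, over couplings $\pi$ of their measures, of $\iint\big||xx'|-|yy'|\big|\,d\pi(x,y)\,d\pi(x',y')$. On smooth manifolds, \cite{HJM26a} deduces that the graph attains the rate $n^{-1/d}$ of the exact empirical space. The same is true throughout the $\mathrm{RCD}$ class, because short pairs are rare.

\begin{cor}\label{cor:gw}
Let $d>2$, let $\eps$ be the applicable profile in Theorem~\ref{thm:main}, and give $\mathbf V$ the uniform measure. Then
\[
\mathrm{GW}_1\big((\mathbf V,\hat d),(M,R|\cdot\,\cdot|,\mu)\big)=O_{\mathbb P}\big(n^{-1/d}+\eps(1)\big).
\]
\end{cor}

\subsection{Related work}
Reconstruction from noisy intrinsic distances was studied by Fefferman, Ivanov, Lassas, and Narayanan \cite{FILN20}, and reconstruction from random geometric graphs by Huang, Jiradilok, and Mossel \cite{HJM24,HJM25}. Fefferman, Marty, and Ren \cite{FMR25} treat unknown links by building a ruler through bisection. Our calibration is a variant of their idea that doubles instead, as a cyclic analog-to-digital converter does.

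The closest work is \cite{HJM26a}. From it we take the use of rings, their screening by averages over a distant cluster, the use of fresh vertex blocks, and the final shortest-path extension. The paper \cite{HJM26b} finds clusters in general metric measure spaces by exhaustive search, and asks when this can be done efficiently. Section~\ref{sec:descent} does so for doubling measures, by searching a net of a leading singular subspace; compare \cite{FK99,ABS15}. The obstructions in \cite{HJM26b} use discrete or branching spaces. A rate $n^{-2/d}$ also appears in the different problem of estimating geodesic distances from an embedded point cloud \cite{AC20}.

Our main geometric input is the integral form of the Abresch--Gromoll inequality \cite{AG90}. It is due to Colding and Naber \cite{CN12} for manifolds, and to Mondino and Naber \cite{MN19} for $\mathrm{RCD}$ spaces.

\subsection{Proof overview}\leavevmode

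\step{From rings to lenses}
Under a Ricci bound we have no uniform coordinates and no law of cosines. We replace the orthogonal ring by a \emph{lens}, the intersection of two balls that barely overlap. The Pythagorean theorem still holds on average over a ball centered on a geodesic. Together with measure contraction, this shows that lenses have at least the mass that Euclidean geometry predicts.

\step{Listing the rings}
We first estimate the link value of every pair to accuracy $\rho$, which gives clusters. We then threshold the averages over two clusters in all possible ways. By the triangle inequality, every lens is approximated by a set in the resulting polynomial list. We do not know which set it is.

\step{Certifying the rings}
For vertices $x,y$ we search for two listed sets that cut the route from $x$ to $y$ into three short steps. Because the link is nonlinear, a wrong pair can look short on average without containing a short path. A spectral test limits this effect. If the current error is $\lambda$ times the target, the test produces a path whose error is $O(\sqrt\lambda)$ times the target. Thus $O(\log\log n)$ rounds suffice.

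\step{Smooth links}
For a $C^{1,1}$ link, averaging over a ball of radius $h$ commutes with the link up to $O(h^2)$. We can then average over a whole tube around the geodesic, which contains many more points than one lens.

\step{The lower bound}
Glue two cubes along their boundaries, and shave a sliver of volume $1/n$ off an edge. Shortest paths avoid the edge unless an endpoint is close to it. With constant probability the shaving changes exactly one distance in the sample, and one noisy observation cannot detect the change.

\subsection*{Organization of the paper}
Sections~\ref{sec:model} and~\ref{sec:geom} contain the probabilistic and geometric tools. Sections~\ref{sec:descent}--\ref{sec:ruler} give local estimates for bi-Lipschitz links, and Section~\ref{sec:smooth} does so for smooth links. Section~\ref{sec:all} proves Theorem~\ref{thm:main} and the corollaries. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

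\section{Notation and basic events}\label{sec:model}

Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the model parameters, and $n$ is large. ``With high probability'' means with probability $1-n^{-\omega(1)}$. We intersect polynomially many such events without comment. We identify a vertex with its latent point and count points with multiplicity. Balls are closed. Geodesics are minimizing, have unit speed, and are chosen measurably in their endpoints.

Both profiles $\eps\in\{\eps_1,\eps_2\}$ are non-increasing on $\mathbb R$, with $\eps_2\le\eps_1\le\rho$ and $\eps(1)\ge1/n$. Also $\rho\to0$, and $\eps(t)\asymp\eps(t')$ whenever $\max\{t,\rho\}\asymp\max\{t',\rho\}$. Separating the cases $t'-t\ge C\rho$ and $t'-t<C\rho$ gives
\begin{equation}\label{eq:mono}
t\le t'\quad\Longrightarrow\quad t+C\eps(t)\le t'+O(\eps(t')).
\end{equation}

Let $F:=-p$, extended by constants to a non-decreasing Lipschitz function on $\mathbb R$, and let $q:=F-F(0)$. Then
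\begin{equation}\label{eq:q}
\ell r_0\,t\le q(t)\le Lt\qquad(0\le t\le1).
\end{equation}
Put
\[
Y_{uv}:=-Z_{uv}/s,\qquad P_{uv}:=F(|uv|),\qquad N_A(v):=\avg_{u\in A}Y_{uv},\qquad P_A(v):=\avg_{u\in A}P_{uv}.
\]
A submatrix $Y_{A,B}$ acts from $L^2(B)$ to $L^2(A)$, with uniform probability measures on both sets. Its norm $\|Y_{A,B}\|$ is thus the usual operator norm divided by $\sqrt{|A||B|}$. A number is subtracted from a matrix entrywise. Let $\nu(k):=\log n/\sqrt{sk}$.

\begin{lemma}[Edge fluctuations]\label{lem:noise}
Condition on the latent points, and let $\nu(k)\le1$. Each of the following holds with high probability.
\begin{enumerate}
\item[(i)] For fixed weights on unordered pairs with $\sum|w_{uv}|\le1$ and $\max|w_{uv}|\le1/k$, we have $|\sum w_{uv}(Y_{uv}-P_{uv})|\le\nu(k)$.
\item[(ii)] For fixed disjoint sets $A,B$, each of size at least $k$, we have $\|Y_{A,B}-P_{A,B}\|\le\nu(k)$.
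\end{enumerate}
\end{lemma}

\begin{proof}
The variables $Y_{uv}-P_{uv}$ are independent and centered. Their $j$th absolute moments are at most $\frac12j!(C/s)^{j-1}$ for $j\ge2$. Bernstein's inequality bounds the failure probability in (i) by $2e^{-csk\nu(k)^2}=2e^{-c\log^2n}$. For (ii), apply the matrix Bernstein inequality \cite[Theorem 6.2]{Tro12} to the Hermitian dilation. The variance parameter is $C\max\{|A|,|B|\}/s$, the scale is $C/s$, and the deviation is $\nu(k)\sqrt{|A||B|}$. This gives the same bound multiplied by $n$.
\end{proof}

Let $n':=\lfloor n/\log^2n\rfloor$. Call a number $k$, or a set of size $k$, \emph{$\delta$-large} if $k\gtrsim n'\rho^{d+2}/\delta^2$. Since $sn'\rho^{d+2}\asymp\log^3n$,
\begin{equation}\label{eq:large}
k\text{ is $\delta$-large}\quad\Longrightarrow\quad\nu(k)=o(\delta).
\end{equation}

\step{Runs, rounds and batches}
Split $\mathbf V$ into four nearly equal parts. We make six \emph{runs}, one for each union of two parts, whose vertices are the \emph{targets} of that run. Each pair of vertices takes its estimates from the first run in which both are targets.

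A run has $O(\log n)$ \emph{rounds}. Each round takes at most three predetermined \emph{batches} of $n'$ non-target vertices. A vertex is \emph{active} if it has not yet been taken into a batch. A round reads only entries of $Y$ with one endpoint in its own batches and the other in those batches or active. Given the latent points, these entries are independent of those read earlier in the run. Lemma~\ref{lem:noise} therefore applies simultaneously to any polynomial family of sets or weights that is determined before the entries in question are read.

\section{Geometric comparison tools}\label{sec:geom}

For $a,b\in M$, define the excess and the lens by
\begin{gather*}
e_{ab}(z):=|az|+|zb|-|ab|\ge0,\\
\Lens(a,b;t,\delta):=\{z:\ |az|\le t+\delta,\ |zb|\le|ab|-t+\delta\}.
\end{gather*}
On this lens, $|az|$ is within $\delta$ of $t$ and $|zb|$ is within $\delta$ of $|ab|-t$.

\begin{theor}[Known comparison results]\label{thm:geom}
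The space $M$ is compact and geodesic, and has the following properties.
\begin{enumerate}
\item[(G1)] \textup{(Bishop--Gromov, \cite{Stu06}.)} The ratio of $\m(B(a,t))$ to $\int_0^t\sinh^{d-1}(\tau\sqrt{K/(d-1)})\,d\tau$ is non-increasing in $t$. Hence $\m(B(a,t))\gtrsim(t/t')^d\,\m(B(a,t'))$ for $t\le t'$, and $\m(B(a,t))\gtrsim t^d$ for $t\le1$.
\item[(G2)] \textup{(Integral excess estimate, \cite{CN12}, \cite[Theorem 3.7]{MN19}.)} There is a constant $\bar r\in(0,1)$ such that, if $o$ lies on a geodesic from $a$ to $b$ at distance at least $T$ from both ends, and $h\le\bar rT$, then the $\m$-average of $e_{ab}$ over $B(o,h)$ is $O(h^2/T)$.
\item[(G3)] \textup{(Measure contraction, \cite{Stu06,Raj12}.)} Let $a\in M$, let $S\subseteq M$ be compact, and let $0<\sigma\le1$. The points lying a fraction $\sigma$ of the way along some geodesic from $a$ to a point of $S$ form a set of measure $\gtrsim\sigma^d\m(S)$.
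\end{enumerate}
\end{theor}

The form of (G2) above follows from the case in which $o$ is the midpoint and $|ab|=2T$. Indeed, moving $a$ and $b$ inward along the geodesic can only increase the excess.

\begin{lemma}[Mass of lenses]\label{lem:lens}
If $T=|ab|$, $t\in[T/10,9T/10]$ and $0<\delta\le T$, then
\[
\mu(\Lens(a,b;t,\delta))\gtrsim\delta\,(T\delta)^{(d-1)/2}.
\]
\end{lemma}

\begin{proof}
Let $o$ be the point at distance $19T/20$ from $a$ on a geodesic to $b$. Let $h=c\sqrt{T\delta}$, with $c$ small. By (G2) and Markov's inequality, $e_{ab}\le\delta/2$ on at least half of $B(o,h)$. The values of $|az|$ on this ball lie in $O(h/\delta)$ intervals of length $\delta/2$. So for some $\tau\in[9T/10,T]$ the compact set
\[
S:=\{z\in B(o,h):\ e_{ab}(z)\le\delta/2,\ \tau\le|az|\le\tau+\delta/2\}
\]
has measure $\gtrsim\delta h^{d-1}$.

Apply (G3) with $\sigma=t/\tau\in[1/10,1]$. A point $z'$ obtained from $z\in S$ satisfies $|az'|\in[t,t+\delta/2]$. The triangle inequality gives $e_{ab}(z')\le e_{ab}(z)\le\delta/2$. Hence $z'$ lies in the lens.
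\end{proof}

A subset $A$ of a batch is an \emph{$h$-cluster at $o$} if $A\subseteq B(o,C_1h)$ and $|A|\ge n'\mu(B(o,h))/C_1$. The constant $C_1$ is taken large enough for the two constructions of clusters in Sections~\ref{sec:rings} and~\ref{sec:smooth}.

\begin{lemma}[Good events for the latent points]\label{lem:sample}
The following hold with high probability.
\begin{enumerate}
\item[(i)] Fix $c>0$. For every batch $U$, all $o\in M$ and all $t\ge c\rho$, we have $|U\cap B(o,t)|\asymp n'\mu(B(o,t))$. The implied constants do not depend on $c$.
\item[(ii)] For all vertices $x,y$ with $T=|xy|\ge\rho$ and all $t\in[T/10,9T/10]$, the set $\Lens(x,y;t,2\eps_2(T))$ contains a vertex.
\item[(iii)] Let $a,b,o,T$ be as in \textup{(G2)} and let $\rho\le h\le\bar rT/C_1$, all chosen independently of the latent points of a batch $U$. Then every $h$-cluster $A\subseteq U$ at $o$ satisfies $\avg_Ae_{ab}\lesssim h^2/T$.
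\end{enumerate}
\end{lemma}

\begin{proof}
(i) The expected counts are $\gtrsim c^d\log^3n$. Apply Chernoff's bound to balls of dyadic radius centered in a $c\rho/4$-net, which has polynomial size by (G1). Then use (G1) to pass to all balls.

(ii) Put $\delta=\eps_2(T)$ and condition on $X_x,X_y$. By Lemma~\ref{lem:lens}, the expected number of other vertices in $\Lens(x,y;t,\delta)$ is $\gtrsim n\rho^{d+2}/(T\delta)\ge\log^5n$. Take a union bound over $x,y$ and over a grid of values of $t$ with mesh $\delta$.

(iii) On $B(o,C_1h)$ the excess is at most $2C_1h$. By (G1) and (G2), its sum over $U\cap B(o,C_1h)$ has expectation at most $E:=Cn'\mu(B(o,h))h^2/T$. Since $E/h\gtrsim n'\rho^{d+1}\gtrsim\log^3n$, Chernoff's bound shows that the sum is at most $2E$. Divide by $|A|$.
\end{proof}

\section{Estimation at the volumetric scale}\label{sec:descent}

This section uses only the volume bounds in (G1).

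\begin{prop}\label{prop:descent}
After $O(\log n)$ rounds we obtain, with high probability, numbers $\hat F_{uv}$ such that $|\hat F_{uv}-F(|uv|)|\le\rho$ for all active $u,v$, including $u=v$.
\end{prop}

\begin{proof}
The estimate $\hat F=0$ has error at most $L$. It suffices to show that one round reduces an error bound $r\in[\rho,L]$ to $r/2$. Take two batches $U,U'$, and fix a vertex $u$ that remains active.

\step{1. A local matrix}
Let $W:=\{z\in U:\hat F_{uz}\le\hat F_{uu}+3r\}$, and define $W'\subseteq U'$ in the same way. By \eqref{eq:q}, each of these sets lies in $B(u,O(r))$ and contains all points of its batch in $B(u,r/L)$. Both sets are $r$-large. Put $\eta:=\ell r_0/(20L)$. By Lemma~\ref{lem:sample}(i) and (G1), there is a constant $\beta>0$ such that $B(u,\eta r/L)$ contains at least a fraction $\beta$ of each set.

Let $Y^\circ:=Y_{W,W'}-\hat F_{uu}$ and $P^\circ:=P_{W,W'}-\hat F_{uu}$. By Lemma~\ref{lem:noise} and \eqref{eq:large}, $\|Y^\circ-P^\circ\|=o(r)$. The entries of $P^\circ$ are $O(r)$, so its Hilbert--Schmidt norm is $O(r)$ and its $(J+1)$st singular value is $O(r/\sqrt J)$. If $\Pi$ is the projection onto the first $J$ left singular vectors of $Y^\circ$, it follows that
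\[
\|(I-\Pi)P^\circ\|\le O(r/\sqrt J)+o(r).
\]

\step{2. A short list of sets}
Let $A':=W'\cap B(u,\eta r/L)$, and put $g(z):=P_{A'}(z)-\hat F_{uu}$ for $z\in W$. With $g_0:=F(0)-\hat F_{uu}$,
\begin{equation}\label{eq:g}
|g(z)-g_0-q(|uz|)|\le\eta r.
\end{equation}
The function $g$ has norm at most $Cr$, and is the image under $P^\circ$ of a function of norm at most $\beta^{-1/2}$. Choose the constant $J$ so large that $\|g-\Pi g\|\le\eta r\sqrt\beta/4$.

Take an $\eta r\sqrt\beta/4$-net of the ball of radius $Cr$ in the range of $\Pi$. It has $O(1)$ elements. List all sublevel sets of its elements that have size at least $\beta|W|/2$.

Some element $\tilde g$ of the net satisfies $\|\tilde g-g\|\le\eta r\sqrt\beta/2$. By \eqref{eq:g} and Chebyshev's inequality, $A:=\{\tilde g\le g_0+3\eta r\}$ contains all but at most $\beta|W|/4$ points of $W\cap B(u,\eta r/L)$. So $A$ is listed. Cauchy--Schwarz gives $\avg_A|\tilde g-g|\le\eta r$, and therefore $\avg_{z\in A}q(|uz|)\le5\eta r$.

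\step{3. Selection}
Only now read the entries between $U$ and the active vertices. For every listed $A$ and every active $v$ we have $N_A(v)=P_A(v)+o(r)$. Let $A_u$ be the listed set that minimizes $N_A(u)$. Then $\avg_{z\in A_u}q(|uz|)\le6\eta r$. By \eqref{eq:q} and the triangle inequality,
\[
|N_{A_u}(v)-F(|uv|)|\le L\avg_{z\in A_u}|uz|+o(r)\le\frac{6L\eta r}{\ell r_0}+o(r)\le\frac r2 .
\]
The new estimate is $\hat F_{uv}:=N_{A_u}(v)$.
\end{proof}

Fix an ordering of each pair, and define the symmetric proxy $Q_{uv}:=\hat F_{uv}-\hat F_{uu}$. Then
\begin{equation}\label{eq:Q}
|Q_{uv}-q(|uv|)|\le2\rho,\qquad\text{and hence}\qquad\eps(Q_{uv})\asymp\eps(|uv|).
\end{equation}
Call a pair \emph{near} if $Q_{uv}\le\ell r_0/2$. Near pairs have $|uv|\le r_0$, and all pairs with $|uv|\le\ell r_0/(4L)$ are near.

\section{Ring extraction}\label{sec:rings}

Take two batches $U,U'$. Consider the at most $n^2$ sets
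\begin{equation}\label{eq:clusters}
\{z\in U:Q_{uz}\le\theta\},\qquad u\in U,\ \theta\ge0.
\end{equation}
For each $o\in M$ and $h\ge\rho$, one of them is an $h$-cluster at $o$: take $u\in U\cap B(o,h)$ and $\theta=2Lh+2\rho$. Let $\mathfrak L(U,U')$ be the list of all nonempty sets
\[
\{z\in U':\ N_A(z)\le\theta,\ N_{A'}(z)\le\theta'\},
\]
where $A,A'$ are of the form \eqref{eq:clusters} and $\theta,\theta'\in\mathbb R$. It has at most $n^6$ members, which we call \emph{rings}.

\begin{lemma}[Every lens is represented]\label{lem:list}
There is a constant $C_0$ with the following property. Let $a,b\in M$ be determined by latent points outside $U\cup U'$. Suppose $T=|ab|\in[C_0\rho,r_0]$, and put $\delta=\eps_1(T)$. With high probability, some ring in $\mathfrak L(U,U')$ is $\delta$-large and contained in $\Lens(a,b;2T/3,O(\delta))$.
\end{lemma}

\begin{proof}
Put $t=2T/3$ and $h=\sqrt{T\delta}$. The definition of $\eps_1$ gives
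\[
\rho\le h\le T/\sqrt{C_0},\qquad h^d\ge\delta h^{d-1}=\rho^{d+2}/\delta^2.
\]
Let $\gamma$ be a geodesic from $a$ to $b$, and let $a'=\gamma(T/8)$ and $b'=\gamma(7T/8)$. Choose from \eqref{eq:clusters} an $h$-cluster $A$ at $\gamma(T/16)$ and an $h$-cluster $A'$ at $\gamma(15T/16)$. Both are $\delta$-large, so on $U'$ the averages $N_A,N_{A'}$ are within $\delta$ of $P_A,P_{A'}$. By Lemma~\ref{lem:lens} and Chernoff's bound, the set
\[
S:=U'\cap\Lens(a',b';t-T/8,\delta)
\]
is also $\delta$-large.

\step{1. A lower bound everywhere}
Define $\psi(\tau):=\avg_{w\in A}F(\tau-|aw|)$. This function is non-decreasing. For $C_0$ large we have $|aw|\le T/8$ on $A$, so $\psi$ has slope at least $\ell$ on $[T/8,T]$. Since $|wz|\ge|az|-|aw|$,
\[
P_A(z)\ge\psi(|az|)\qquad\text{for every }z.
\]

\step{2. An upper bound on $S$}
For $w\in A$ and $z\in S$,
\[
|wz|\le|wa'|+|a'z|\le t-|aw|+e_{aa'}(w)+\delta.
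\]
Lemma~\ref{lem:sample}(iii) gives $\avg_Ae_{aa'}\lesssim h^2/T=\delta$. Hence $N_A(z)\le\theta:=\psi(t)+C\delta$ on $S$.

\step{3. Conclusion}
By Step 1, every $z\in U'$ with $N_A(z)\le\theta$ satisfies $\psi(|az|)\le\psi(t)+O(\delta)$. As $\delta\le T/C_0$, this forces $|az|\le t+O(\delta)$. The same argument from the other end gives a threshold $\theta'$ for $A'$ that is met on $S$ and forces $|bz|\le T-t+O(\delta)$. The resulting ring contains $S$ and lies in the required lens.
\end{proof}

\section{Ring certification}\label{sec:cert}

Let $\Phi(t):=F(t/3)$. This function is increasing and bi-Lipschitz on $[0,r_0]$.

\begin{lemma}[Square-root improvement]\label{lem:sqrt}
Let $\lambda\ge1$. Suppose we have estimates with
\begin{equation}\label{eq:lambda}
|\hat\Phi_{xy}-\Phi(|xy|)|\le\lambda\,\eps_1(|xy|)
\end{equation}
for all near active pairs. With high probability, one round produces new estimates satisfying \eqref{eq:lambda} with $C_2\sqrt\lambda$ in place of $\lambda$. The constant $C_2\ge1$ does not depend on $\lambda$.
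\end{lemma}

\begin{proof}
Take three batches $U,U_1,U_2$, and form $\mathfrak L(U,U_1)$ and $\mathfrak L(U,U_2)$. These lists do not depend on the entries between $U_1$ and $U_2$, or on those between $U_1\cup U_2$ and the active vertices. So Lemma~\ref{lem:noise} applies to these entries for all rings $\cR$ with $\nu(|\cR|)\le1$.

Fix a near active pair $x,y$. Put $D=|xy|$ and $\delta=\eps_1(Q_{xy})\asymp\eps_1(D)$. If $Q_{xy}\le C\rho$, output $\hat F_{xx}$, whose error is $O(\rho)=O(\delta)$. We may therefore assume that $D/\rho$ exceeds a large constant.

For $\cR_1\in\mathfrak L(U,U_1)$ and $\cR_2\in\mathfrak L(U,U_2)$, call $\alpha:=N_{\cR_1}(x)$ the \emph{value} of the pair. The pair is \emph{accepted} if it passes the following tests, where $C_3$ is a large constant.
\begin{enumerate}
\item[(T1)] $\nu(|\cR_1|)\le\delta$ and $\nu(|\cR_2|)\le\delta$.
\item[(T2)] For all $z\in\cR_1$, the pair $x,z$ is near and $\eps_1(Q_{xz})\le C_3\delta$. The numbers $\hat\Phi_{xz}$, $z\in\cR_1$, lie in an interval of length $C_3\lambda\delta$. The same holds for $y$ and $\cR_2$.
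\item[(T3)] $N_{\cR_2}(y)\le\alpha+C_3\delta$ and $\|Y_{\cR_1,\cR_2}-\alpha\|\le C_3\delta$.
\end{enumerate}
The new estimate is the least value of an accepted pair.

\step{1. Some accepted pair has value $\Phi(D)+O(\delta)$}
Let $o$ be a midpoint of $x$ and $y$. Lemma~\ref{lem:list} provides $\delta$-large rings
\[
\cR_1\subseteq\Lens(x,o;D/3,O(\delta)),\qquad\cR_2\subseteq\Lens(y,o;D/3,O(\delta)).
\]
For \emph{all} $z\in\cR_1$ and $w\in\cR_2$, each of $|xz|$, $|zw|$, $|wy|$ is at most $D/3+O(\delta)$; for the middle one, pass through $o$. Their sum is at least $D$, so each equals $D/3+O(\delta)$. This gives (T1), (T3) and $\alpha=\Phi(D)+O(\delta)$.

Moreover, $Q_{xz}\le q(D/2)+2\rho\le q(D)-2\rho\le Q_{xy}$, so $x,z$ is near, and likewise $y,w$. Now (T2) follows from \eqref{eq:Q} and \eqref{eq:lambda}.

\step{2. Every accepted pair has value at least $\Phi(D)-O(\sqrt\lambda\,\delta)$}
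By (T2) and \eqref{eq:lambda}, the distances $|xz|$, $z\in\cR_1$, lie in an interval of length $O(\lambda\delta)$. So do the numbers $P_{xz}$. Let
\[
S_1:=\{z\in\cR_1:\ P_{xz}\le P_{\cR_1}(x)+\sqrt\lambda\,\delta\},\qquad\beta_1:=|S_1|/|\cR_1|.
\]
The deviations $P_{xz}-P_{\cR_1}(x)$ average to zero, so $(1-\beta_1)\sqrt\lambda\,\delta\le C\beta_1\lambda\delta$. Hence $\beta_1\gtrsim\lambda^{-1/2}$. Define $S_2\subseteq\cR_2$ and $\beta_2\gtrsim\lambda^{-1/2}$ in the same way, using $y$.

By (T1) and (T3), both $P_{\cR_1}(x)$ and $P_{\cR_2}(y)$ are at most $\alpha+O(\delta)$, and $\|P_{\cR_1,\cR_2}-\alpha\|=O(\delta)$. Testing this operator on the indicators of $S_1$ and $S_2$ gives
\[
\avg_{z\in S_1,\,w\in S_2}P_{zw}\le\alpha+\frac{O(\delta)}{\sqrt{\beta_1\beta_2}}\le\alpha+O(\sqrt\lambda\,\delta).
\]
So there are $z\in S_1$ and $w\in S_2$ for which all three of $P_{xz}$, $P_{zw}$, $P_{wy}$ are at most $\alpha+O(\sqrt\lambda\,\delta)$. One of the three distances is at least $D/3$, and $F$ is non-decreasing. Therefore $\Phi(D)\le\alpha+O(\sqrt\lambda\,\delta)$.
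\end{proof}

Start from $\hat\Phi=0$ and $\lambda=Ln$. After $j$ rounds, $\lambda\le C_2^2(Ln)^{2^{-j}}$, which is bounded once $j\ge\log_2\log n$. Combining the six runs, we have \eqref{eq:Q} for all pairs in $\mathbf V$, and
\begin{equation}\label{eq:Phi}
\hat\Phi_{xy}=\Phi(|xy|)+O(\eps_1(|xy|))\qquad\text{for all near pairs in }\mathbf V.
\end{equation}

\section{Distance calibration}\label{sec:ruler}

Let $\Psi:\mathbb R\to\mathbb R$ be an unknown increasing bijection with bi-Lipschitz constants $O(1)$. We call $\Psi(t)$ the \emph{reading} of $t$. Two numbers can be compared exactly by comparing their readings.

\begin{lemma}[Ruler]\label{lem:ruler}
Let $\eps\in\{\eps_1,\eps_2\}$. Suppose we are given the reading $y_0$ of a number of size $O(\rho)$, and the readings of a polynomial list of triples $(t_1,t_2,t_3)$ such that:
\begin{enumerate}
\item[(a)] every triple satisfies $t_3\le t_1+t_2+O(\eps(t_1)+\eps(t_2))$;
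\item[(b)] for some constants $C,c>0$ and all $a,b\in[C\rho,c]$ with $a/b\in[1/8,8]$, some triple equals $(a,b,a+b)+O(\eps(a))$.
\end{enumerate}
Then there are a number $u\asymp1$ and a function $\hat G$, computable from these data in polynomial time, such that
\[
\hat G(\Psi(t))=t/u+O(\eps(t))\qquad\text{for }-O(\rho)\le t\le2u.
\]
\end{lemma}

\begin{proof}
Let $u$ be the number whose reading is $y_0+c'$, where the constant $c'>0$ is so small that $5u\le c$. The following two operations can be carried out on readings, with the extrema taken over the list:
\[
\mathsf D(t):=\max\{t_3:\ t_1\le t,\ t_2\le t\},\qquad
\mathsf S(t):=\min\{t_2:\ t_1\le u,\ t_3\ge t\}.
\]

\step{1. Doubling and subtracting}
For a large constant $C'$, we claim that
\begin{align*}
\mathsf D(t)&=2t+O(\eps(t))&&\text{for }C'\rho\le t\le3u,\\
\mathsf S(t)&=t-u+O(\eps(u))&&\text{for }3u/2\le t\le5u.
\end{align*}
The upper bound on $\mathsf D$ follows from (a) and \eqref{eq:mono}. The lower bound follows from (b) with $a=b=t-C''\eps(t)$. For a triple eligible in $\mathsf S(t)$, (a) and \eqref{eq:mono} give $t_2\ge t-u-O(\eps(u)+\eps(t_2))$. This first yields $t_2\ge u/3$, and then the lower bound on $\mathsf S$. For the upper bound, use (b) with $a=u-C''\eps(u)$ and $b=t-u+2C''\eps(u)$.

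\step{2. Binary expansion}
Output $0$ if the given reading is at most $y_0+C'''\rho$. In that case $t=O(\rho)$. Otherwise $t\ge C'\rho$, provided $C'''$ is large. Put $t^{(0)}=t$. To obtain $t^{(j)}$, apply $\mathsf D$ to $t^{(j-1)}$, and then apply $\mathsf S$ as long as the current number is at least $\mathsf D(u)$. Let $b_j$ be the number of applications of $\mathsf S$.

By induction, $\min\{t,u/2\}\le t^{(j)}\le2u+o(1)$ and $b_j\le3$, and every operation is applied within its range. Consequently
\[
t^{(j)}=2t^{(j-1)}-b_ju+O(\eps(t)).
\]
Divide by $2^j$ and sum over $j\le J:=\lceil\log_2n\rceil$. This gives
\[
t=u\sum_{j\le J}b_j2^{-j}+O(\eps(t)+1/n).
\]
Output $\sum_{j\le J}b_j2^{-j}$.
\end{proof}

\begin{prop}[Local recovery]\label{prop:local1}
There is a constant $c_1>0$ such that, with high probability, we can compute numbers
\[
\tilde d_{xy}=R|xy|+O(\eps_1(|xy|))\qquad\text{for all pairs with }Q_{xy}\le c_1,
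\]
where $R\asymp1$. If $p$ is known, one can take $R=1$.
\end{prop}

\begin{proof}
Let $\Psi$ equal $\Phi$ on $[0,r_0]$ and have slope one elsewhere. Take $y_0=\hat F_{xx}$ for any target $x$. By \eqref{eq:Phi}, $\hat\Phi_{xy}$ is the reading of $|xy|+O(\eps_1(|xy|))$. List the triples of readings $(\hat\Phi_{xz},\hat\Phi_{zy},\hat\Phi_{xy})$ for which all three pairs are near. Property (a) follows from the triangle inequality and \eqref{eq:mono}.

For (b), note that the sample is $\rho$-dense and $M$ contains a geodesic of length $r_0$. So there are vertices $x,y'$ with $|xy'|/(a+b)\in[3/2,3]$. Lemma~\ref{lem:sample}(ii), applied to $x,y'$, gives a vertex $y$ with $|xy|=a+b+O(\eps_1(a))$. Applied to $x,y$, it gives $z$ with $(|xz|,|zy|)=(a,b)+O(\eps_1(a))$. These pairs are near if the constant $c$ in (b) is small.

Set $\tilde d_{xy}=\hat G(\hat\Phi_{xy})$ and $R=1/u$. If $p$ is known, use $\Psi^{-1}$ in place of $\hat G$.
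\end{proof}

\section{Tubes and smooth links}\label{sec:smooth}

\begin{prop}\label{prop:local2}
If $p'$ is $L$-Lipschitz on $[0,r_0]$, then Proposition~\ref{prop:local1} holds with $\eps_2$ in place of $\eps_1$.
\end{prop}

\begin{proof}
Let $\Psi$ be the $C^1$ extension of $F|_{[0,r_0]}$ that is affine on each side of this interval. Its inverse $G$ has a bounded Lipschitz derivative. After the rounds of Section~\ref{sec:descent} we make one more round, with one batch $U$.

Let $T$ range over the powers of two in $[C_4\rho,c_4]$, where $C_4$ is large and $c_4$ is small in terms of the constants $C_1,C_5,C_6$. Put $\delta=\eps_2(T)$ and $h=\sqrt{T\delta}$. Then $h/\rho$ and $T/h$ exceed large constants, and
\begin{equation}\label{eq:tube}
h^2\le\delta,\qquad h^d=\rho^{d+2}/(h\delta),\qquad Th^{d-1}=\rho^{d+2}/\delta^2.
\end{equation}

\step{1. Cells and clouds}
For each $T$, choose a maximal set of \emph{centers} in $U$ with pairwise $Q$-values above $h$. Assign each point of $U$ to a center with the least $Q$-value. By \eqref{eq:Q}, each resulting \emph{cell} lies within $O(h)$ of its center, and contains all points of $U$ within $h/(4L)$ of it. So for every $o\in M$, some cell is an $h$-cluster at $o$. Every cell has size $\gtrsim n'h^d$. By \eqref{eq:tube}, cells are $\sqrt{h\delta}$-large, and the product of two cell sizes is $\delta$-large.

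Identify a cell with its uniform measure and a vertex with its point mass. For probability measures $\omega,\omega'$ on vertices, let $|\omega\omega'|$ and $\bar Y_{\omega\omega'}$ be the means of $|zw|$ and $Y_{zw}$ under $\omega\otimes\omega'$. The mean distances satisfy the triangle inequality. A \emph{cloud} is a mixture, with weights in $n^{-1}\mathbb Z$, of two cells whose centers have $Q$-value at most $C_5h$. Two measures are \emph{$T$-apart} if all $Q$-values between their supports lie in $[T/C_6,C_6T]$. We take $C_5$ and $C_6$ large enough for the configurations exhibited below.

Suppose $\omega,\omega'$ are $T$-apart clouds or vertices. The distances between their supports are $\asymp T$, are at most $r_0$, and vary by $O(h)$. By Taylor's theorem, the mean of $P_{zw}$ is $F(|\omega\omega'|)+O(h^2)$. For two $T$-apart clouds, Lemma~\ref{lem:noise} then gives
\begin{equation}\label{eq:cloud}
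G(\bar Y_{\omega\omega'})=|\omega\omega'|+O(\delta).
\end{equation}

\step{2. Learning the link}
List the readings $(\bar Y_{\omega_1\omega_2},\bar Y_{\omega_2\omega_3},\bar Y_{\omega_1\omega_3})$ for all $T$ and all triples of pairwise $T$-apart clouds. Property (a) of Lemma~\ref{lem:ruler} follows from \eqref{eq:cloud}.

For (b), take $T\asymp a$. Fix a geodesic $\gamma$ of length $r_0$ with endpoints $o,o'$, and choose a cell that is an $h$-cluster at each point $\gamma(jh)$. Mixtures of consecutive cells are clouds, and $|o\omega|$ is affine in the mixing weight. So there are three such clouds for which $|o\omega|$ equals $r_0/3$, $r_0/3+a$ and $r_0/3+a+b$, each up to $O(\delta)$. They lie within $O(h)$ of the corresponding points of $\gamma$.

Let $\omega$ precede $\omega'$ among these three, and let $z$ be a grid point $\gamma(jh)$ roughly halfway between them. By Lemma~\ref{lem:sample}(iii),
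\begin{align*}
|\omega z|&\le|oz|-|o\omega|+O(\delta),\\
|z\omega'|&\le|zo'|-|\omega'o'|+O(\delta)\le|o\omega'|-|oz|+O(\delta).
\end{align*}
Adding these, and using the triangle inequality for the reverse bound, gives $|\omega\omega'|=|o\omega'|-|o\omega|+O(\delta)$. This proves (b).

Lemma~\ref{lem:ruler} now provides $\hat G$ and $u$. If $T$ is below a small constant, then $u\hat G=G+O(\delta)$ on the readings of numbers $\asymp T$. If $p$ is known, take $\hat G=G$ and $u=1$.

\step{3. Tubes and their scores}
Let $x,y$ be targets with $Q_{xy}\le c_1$, and put $D=|xy|$. Output $0$ if $Q_{xy}\le2C_4\rho$. Otherwise choose $T$ with $T\le Q_{xy}<2T$, so that $D\asymp T$. For $T$-apart cells $A,A'$, let the \emph{tube} $\cT(A,A')$ consist of the cells $B$ that are $T$-apart from each of $A,A',x,y$ and satisfy
\[
\hat G(\bar Y_{AB})+\hat G(\bar Y_{BA'})\le\hat G(\bar Y_{AA'})+C_7\delta.
\]
Keep the tubes with at least $c_7T/h$ cells. Let $\tilde d_{xy}$ be the least value, over the kept tubes $\cT$, of
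\[
\operatorname{score}(\cT):=\avg_{B\in\cT}\big[\hat G(N_B(x))+\hat G(N_B(y))\big].
\]

The tubes are determined before the entries between $U$ and $\{x,y\}$ are read. Put $\xi_B=N_B(x)-P_B(x)$. Then $\xi_B^2\le h\delta\le\delta$, so
\[
G(N_B(x))=|xB|+G'(P_B(x))\,\xi_B+O(\delta).
\]
The average over $B\in\cT$ of the linear terms is a weighted sum of the variables $Y_{xz}-P_{xz}$. Its total weight is $O(1)$, and each weight is $O(1/(n'Th^{d-1}))$. By \eqref{eq:tube} and Lemma~\ref{lem:noise}(i), this average is $o(\delta)$. The same holds for $y$. Thus every kept tube satisfies
\begin{equation}\label{eq:score}
u\cdot\operatorname{score}(\cT)=\avg_{B\in\cT}\big(|xB|+|By|\big)+O(\delta)\ge D-O(\delta).
\end{equation}

\step{4. A good tube}
Let $\gamma$ now be a geodesic from $x$ to $y$. Let $A$ and $A'$ be cells that are $h$-clusters at $\gamma(D/8)$ and $\gamma(7D/8)$. Let $B$ be a cell that is an $h$-cluster at $\gamma(jh)$, with $jh\in[3D/8,5D/8]$. There are $\gtrsim T/h$ distinct such cells $B$. Apply Lemma~\ref{lem:sample}(iii) to the three segments into which $\gamma(D/4)$ and $\gamma(3D/4)$ cut $\gamma$. With the triangle inequality, this gives
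\[
D\le|xA|+|AA'|+|A'y|\le|xA|+|AB|+|BA'|+|A'y|\le D+O(\delta).
\]
By \eqref{eq:cloud}, all these cells $B$ belong to $\cT(A,A')$ if $C_7$ is large. So this tube is kept if $c_7$ is small. Moreover, every cell $B$ of this tube satisfies
\[
|xB|+|By|\le|xA|+|AA'|+|A'y|+O(\delta)\le D+O(\delta).
\]
With \eqref{eq:score}, we obtain $\tilde d_{xy}=D/u+O(\delta)$.

Finally, the six runs have different units $u$. Evaluating their functions $\hat G$ at one common reading, of a small number of order one, determines the ratios of the units up to $O(\eps_2(1))$. We convert all estimates to the unit of the first run.
\end{proof}

\section{Extending the estimates to all pairs}\label{sec:all}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps$ be the applicable profile, and let $\tilde d$ come from Proposition~\ref{prop:local1} or~\ref{prop:local2}. Join each pair with $Q_{xy}\le c_1$ by an edge of length $\tilde d_{xy}+C\eps(Q_{xy})$. For $C$ large, this length exceeds $R|xy|$, and does so by $O(\eps(|xy|))$. Let $\hat d$ be the shortest-path distance. The triangle inequality gives $\hat d(x,y)\ge R|xy|$.

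If $|xy|\le r_1:=c_1/(2L)$, the direct edge gives the upper bound. Otherwise use Lemma~\ref{lem:sample}(ii) to insert an approximate midpoint between $x$ and $y$, and repeat on every step longer than $r_1$. After $O(1)$ insertions, all steps have length in $[r_1/3,r_1]$, and their total length is $|xy|+O(\eps(1))$. Hence $\hat d(x,y)\le R|xy|+O(\eps(1))$.

Every list above has size $O(n^{C})$ with $C$ absolute. Apart from arithmetic, sorting and shortest paths, the algorithms only compute singular value decompositions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inj}]
Keep $\hat d(x,y)$ unless $Q_{xy}$ is below a small constant, chosen so that then $|xy|\le r_0/10$. In that case output the maximum of $|\hat d(z,y)-\hat d(z,x)|$ over the vertices $z$ with $Q_{zx},Q_{zy}\ge\ell r_0/5$. This is at most $R|xy|+O(\eps(1))$.

For the reverse bound, extend the geodesic from $y$ to $x$ by a length $r_0/2$, to a point $a$. The extension is still minimizing. By Lemma~\ref{lem:lens}, with high probability some vertex $z$ lies in $\Lens(a,x;r_0/4,\eps(1))$. Then
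\[
|zy|-|zx|\ge|ay|-|az|-|zx|\ge|xy|-2\eps(1).
\]
Both $|zx|$ and $|zy|$ are at least $r_0/4-o(1)$, so $z$ is eligible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gw}]
Every ball $B(a,t)$ lies in an annulus of width $2t$ around a point at distance at least $r_0/2$ from $a$. The monotonicity in (G1) therefore gives $\mu(B(a,t))\lesssim t$. Since $\eps(t)\le\eps(1)t^{-\alpha}$ on $(0,1]$ for some $\alpha<1$, we get $\mathbb E\,\eps(|X_1X_2|)\lesssim\eps(1)$. Couple each vertex with its latent point. This shows that $(\mathbf V,\hat d)$ is within $O_{\mathbb P}(\eps(1))$, in $\mathrm{GW}_1$, of the dilated empirical space.

By (G1), $M$ can be covered by $O(t^{-d})$ balls of radius $t$. For $d>2$, the empirical measure is then at expected $W_1$-distance $O(n^{-1/d})$ from $\mu$ \cite{BL14}. Conclude with the bound $\mathrm{GW}_1\le W_1$ and the triangle inequality for $\mathrm{GW}_1$ \cite{Mem11}.
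\end{proof}

\section{The lower bound}\label{sec:lower}

The \emph{double} of a convex polytope $\mathsf K\subset\mathbb R^d$ consists of two copies of $\mathsf K$, called sheets, glued along their boundaries and given the length metric.

\begin{lemma}\label{lem:double}
Let $\mathsf K=\bigcap_i\{l_i\ge0\}$, where the $l_i$ are finitely many affine functions with unit gradient. Points $x,y$ on the same sheet of the double are at distance $\|x-y\|_2$. On opposite sheets their squared distance is
\[
\|x-y\|_2^2+4\min_il_i(x)l_i(y).
\]
\end{lemma}

\begin{proof}
The first claim follows from convexity. On opposite sheets the distance is the minimum of $\|x-z\|_2+\|z-y\|_2$ over $z\in\partial\mathsf K$. The minimum is unchanged if $z$ ranges over the union of the hyperplanes $\{l_i=0\}$. Indeed, a point $z\notin\mathsf K$ can be replaced by the point where the segment from $x$ to $z$ leaves $\mathsf K$. Reflecting $y$ in each hyperplane gives the formula.
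\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $k=d-1\ge2$ and $b=1/(3\sqrt d)$. Let $\eta>0$ be a small constant depending on $d$, and define
\[
h:=\Big(\frac{\eta}{nr}\Big)^{1/k}\le\eta^{1/k}r,\qquad a:=\Big(\frac1h,\dots,\frac1h,\frac\eta r\Big)\in\mathbb R^d,\qquad S(x):=\langle a,x\rangle.
\]
Let $\mathsf K_0=[0,b]^d$ and $\mathsf K_1=\mathsf K_0\cap\{S\ge1\}$. For $r$ small, both contain $[b/2,b]^d$. So their doubles have diameter in $[1/6,2/3]$ and volume bounded below. We first prove the bound for the doubles.

\step{1. Distances that do not change}
The new facet is given by $l_0=(S-1)/\|a\|_2$. Since $\eta/r\le1/h$, we have $\|a\|_1^2\ge k\|a\|_2^2$. For $x,y\in\mathsf K_1$, Cauchy--Schwarz gives
\[
S(x)S(y)\ge\Big(\sum_ia_i\sqrt{x_iy_i}\Big)^2\ge k\|a\|_2^2\min_ix_iy_i.
\]
With $\theta:=1-1/S$, this becomes
\[
l_0(x)l_0(y)\ge k\,\theta(x)\theta(y)\min_ix_iy_i.
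\]
By Lemma~\ref{lem:double}, a pair with $\theta(x)\theta(y)\ge1/k$ has the same distance in both doubles. Define $1<S_0<S_1$ by
\[
1-1/S_0=k^{-2/3},\qquad1-1/S_1=k^{-1/3}.
\]
Then the distance is unchanged whenever $S(x)\ge S_0$ and $S(y)\ge S_1$.

\step{2. One distance that changes}
Put $w=S_0h/k$. Consider the boxes
\[
E=[w,(1+\eta)w]^k\times[r,5r/4],\qquad E'=[w,(1+\eta)w]^k\times[9r/4,5r/2],
\]
placed on opposite sheets. On both, $S_0\le S\le S_0+O(\eta)<S_1$, and all coordinates lie in $[w,b/2]$.

Let $x\in E$ and $y\in E'$. For $\mathsf K_0$, the minimum in Lemma~\ref{lem:double} lies in $[w^2,(1+\eta)^2w^2]$. On the other hand, $\|a\|_2^2\ge k/h^2$ and $S_0-1=k^{-2/3}S_0$, so
\[
l_0(x)l_0(y)\le\big(S_0-1+O(\eta)\big)^2\,\frac{h^2}{k}=\big(k^{-1/3}+O(\eta)\big)w^2.
\]
Fix $\eta$ small. The squared distances of $x,y$ in the two doubles then differ by $\gtrsim h^2$, and both distances lie in $[r,2r]$. So the distances differ by at least some
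\[
\Delta\asymp\frac{h^2}r\asymp n^{-1/d}\Big(\frac{n^{-1/d}}r\Big)^{\frac{d+1}{d-1}}.
\]

\step{3. Coupling}
Consider the event that one sample point lies in $E$, one lies in $E'$, and all others have $S\ge S_1$. The boxes have volume $\asymp h^kr\asymp1/n$, and the region $\{S<S_1\}$ has volume $O(1/n)$. So this event has probability $\gtrsim1$ on the double of $\mathsf K_0$.

On this event the density of the sample is larger for $\mathsf K_1$ than for $\mathsf K_0$. We may therefore couple the two samples so that they coincide whenever the event occurs for $\mathsf K_0$. Generate both graphs from the same uniform random variable for each pair. On the event, only one edge probability differs, and by at most $Lr\le1/2$. Thus, with probability $\gtrsim1$, the two graphs are identical while one pair has two distances in $[r,2r]$ that differ by at least $\Delta$.

\step{4. Smoothing}
The double of $\mathsf K$ is the measured Gromov--Hausdorff limit of $\partial(\mathsf K\times[0,\kappa])$ as $\kappa\to0$. Each such boundary is in turn a limit of smooth convex hypersurfaces. This is because Hausdorff convergence of convex bodies with nonempty interior implies convergence of the intrinsic metrics and of the area measures of their boundaries; see \cite[Chapter 10]{BBI01}.

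For fixed $n$, the law of the sampled distance matrix converges weakly along such an approximation, and $p$ is continuous. Hence the coupling of Step 3 persists for sufficiently close smooth hypersurfaces $M_0,M_1$, with half the probability, gap $\Delta/2$, and distances in $[r/2,3r]$. When the two graphs are identical, an estimator gives the same answer on both, and so errs by at least $\Delta/4$ on one of them. The theorem follows.
\end{proof}

\end{document}
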